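# Hiding the Hidden Layers of ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Probing, similarity analysis and model stitching all compare neural networks through their hidden layers. If two networks of equal depth and comparable size compute the same function, must those layers share anything that these methods can detect? Positive answers are known for shallow networks and for the lowest layer of deep ones. We prove that above the lowest layer the answer is no. On any bounded domain, every ReLU network has an exact copy of the same depth, with poly$(1/\varepsilon)$ times as many neurons, in which no linear probe of the intermediate layers predicts any linear threshold feature of the original with advantage above $\varepsilon$. The last hidden layer reveals only what the output reveals. From the third layer to the penultimate one, the copy also defeats any prescribed class of nonlinear probes, at a cost linear in its VC dimension. This cost is optimal up to a logarithm. All canonical correlations can be made arbitrarily small at an overhead independent of $\varepsilon$.

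## 1. Introduction

Much of what is believed about the inner workings of neural networks comes from reading their hidden layers. A network is said to represent a feature if a simple classifier can recover that feature from its activations. Such a finding is most informative when the feature is forced by the function being computed, so that any similar network computing that function would represent it too.

Fix a *teacher* network, and consider a somewhat wider *student* of the same depth that computes exactly the same function. There are two senses in which the student might have to contain the teacher's features:

- **Specialization.** Each teacher neuron is strongly correlated with a student neuron in the same layer.
- **Decodability.** The teacher's features can be predicted from the student's layer by a linear map, or at least by a simple nonlinear one.

With one hidden layer, an exact student reproduces each neuron of a nondegenerate teacher up to sign and scale (Şimşek et al., 2021; Martinelli et al., 2024). Tian (2020) asked whether deep ReLU students specialize layer by layer. He proved this for the lowest layer, observed it experimentally in the others, and proposed it as an explanation of why independently trained networks can be aligned linearly. It has remained unknown whether equality of functions forces even weak decodability in the higher layers.

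We settle this question, which is related to the work of Grigsby, Lindsey and Rolnick (2023). They show that *hidden symmetries*, meaning changes of parameters other than permutation and scaling that preserve the function, are governed by where the neurons' zero sets lie. They use large biases to move these sets into positions that exclude such symmetries. We use biases that vary with the input to move them into positions that create such symmetries.

Our results are the following.

- Every teacher has an exact student of proportional size whose intermediate layers defeat all linear probes. Prescribed classes of nonlinear probes can be defeated as well (Theorem 4.1).
- For correlation-based similarity measures, an absolute constant overhead is enough. Intermediate layers after the second need only be about three times wider (Theorem 4.3).
- The first layer cannot be included, polynomial growth in $1/\varepsilon$ is necessary, and the dependence on the VC dimension is nearly optimal (Proposition 6.1).

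## 2. Related Work

One line of work develops tools for comparing representations. These include linear probes (Alain & Bengio, 2016), canonical correlation analysis (Raghu et al., 2017), centered kernel alignment or CKA (Kornblith et al., 2019), and stitching (Bansal et al., 2021). Roeder et al. (2021) prove, under a diversity condition, that the function computed by a discriminative model determines its *final* representation up to a linear map.

Another line studies identifiability within a fixed ReLU architecture. Rolnick & Kording (2020) recover parameters from the geometry of linear regions. Grigsby et al. (2023) and Grillo & Montúfar (2026) construct positive-measure sets of parameters without hidden symmetries. Our theorems apply to these teachers too, so their rigidity depends on the student having little spare width. With unlimited width the question degenerates, since two hidden layers represent every piecewise-linear function (Brunck et al., 2026). That route does not give students of comparable size, because removing a single layer can cost exponential width (Safran, 2026).

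Closest to our results are the dissociations between function and representation found by Braun et al. (2025) for linear networks and by Theiss et al. (2026) for nonlinear ones. The latter show that adding, duplicating and rescaling neurons can make representational similarity matrices nearly uncorrelated. A probe can ignore added neurons and undo rescalings, so these operations do not prevent decoding. Our students defeat the best probe, for every teacher. Davari et al. (2023) show that CKA is sensitive to outliers. Theorem 4.3 exploits that sensitivity while preserving the function exactly and controlling every canonical correlation.

Several ingredients come from cryptography and communication complexity. Running a real computation in a random slot among dummy computations is known as *dummy shuffling* (Biryukov & Udovenko, 2021), and masking is standard in private circuits (Ishai et al., 2003). Lemma B.1 follows Newman's (1991) idea of fixing a short list of random seeds. Lemma B.2 adapts the information bound for random access codes (Ambainis et al., 2002). The new step is to carry out such a scheme in a deterministic, continuous network, with no error and no additional layer.

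## 3. Notation and Background

Let $\sigma(t)=\max\{0,t\}$, applied coordinatewise. A network $\theta$ with $L\ge2$ hidden layers and architecture $(n_0,\dots,n_L,q)$ computes
$$h^0=x,\qquad z^\ell=W^\ell h^{\ell-1}+b^\ell,\qquad h^\ell=\sigma(z^\ell),\qquad F=W^{L+1}h^L+b^{L+1}.$$
The zero set of a coordinate of $z^\ell$ is that neuron's *bent hyperplane*. We put
$$N=n_1+\dots+n_L+Lq.$$
If no hidden layer is narrower than the output, $N$ is at most twice the number of hidden neurons. The letter $C$ denotes absolute constants.

Fix a compact set $K\subset\mathbb R^{n_0}$, a probability measure $\mu$ on $K$ without atoms, and $X\sim\mu$. A **copy** of $\theta$ is a network of the above form with $L$ hidden layers that equals $F$ at every point of $K$. We write $\tilde h^\ell$ for its activations and $\tilde h^{a:b}=(\tilde h^a,\dots,\tilde h^b)$.

A *concept* is a measurable function $g:K\to\{0,1\}$. A *probe* of a vector $\psi(x)$ is a binary function of $\psi(x)$. It is *linear* if it equals $\mathbf 1[\lambda(\psi(x))>0]$ for an affine $\lambda$. Viewing a probe $f$ as a function of $x$, put $\operatorname{acc}(f,g)=\Pr[f(X)=g(X)]$. If $X'$ is an independent copy of $X$, then
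$$\operatorname{acc}(f,g)=\Pr[f(X')=g(X)]+2\operatorname{Cov}(f,g).$$
So a probe with $|\operatorname{Cov}(f,g)|\le\varepsilon$ beats the best constant guess by at most $2\varepsilon$. Classes of binary functions are assumed pointwise separable, so that suprema over them are measurable.

For an integer $r\ge2$, define the widths
$$m_2=2(r+1)(n_2+1)+q+2,\qquad m_\ell=(r+1)(n_\ell+1)+q+2\quad(3\le\ell\le L).\tag{1}$$

## 4. Main Result

For $0<\varepsilon\le1/2$, let $r$ be the least integer $r\ge2$ with
$$\frac1r+\sqrt{\frac{\ln r}{2r}}\le\frac{\varepsilon}{10}.\tag{2}$$
Thus $r=O(\varepsilon^{-2}\log(1/\varepsilon))$.

**Theorem 4.1.** *Let $\theta$ be any network. Let $\mathcal C$ be a class of concepts and $\mathcal F$ a class of binary functions on $\mathbb R^{m_3+\dots+m_{L-1}}$, both of VC dimension at most $V$. Then $\theta$ has a copy with intermediate widths $m_2,\dots,m_{L-1}$ and at most $C(rN+V)/\varepsilon^4$ hidden neurons such that, for every $g\in\mathcal C$:*

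*(i) every linear probe $f$ of $\tilde h^{2:L-1}$ satisfies $|\operatorname{Cov}(f,g)|\le\varepsilon$;*

*(ii) every probe $f\in\mathcal F$ of $\tilde h^{3:L-1}$ satisfies $|\operatorname{Cov}(f,g)|\le\varepsilon$;*

*(iii) for every linear probe $f$ of $\tilde h^{2:L}$ there is a linear probe $f'$ of the output $F$ with $\operatorname{acc}(f,g)\le\operatorname{acc}(f',g)+\varepsilon$.*

Part (i) has content for $L\ge3$, and part (ii) for $L\ge4$. The classes are fixed first, but the probe and the concept may be chosen with full knowledge of the copy.

**Proof Sketch:** From the second layer on, the copy runs $r$ parallel *tracks*, each a replica of the teacher. One track is live and processes the real input. The others process *decoys*, which are stored samples from $\mu$. The output adds up all tracks and subtracts the known contribution of the decoys. This correction travels through the network under an additive mask, which a lookup table removes in the last layer.

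The live track and the decoys are selected by a vector of second-layer biases, which we call the *control*. Many controls give the function $F$. The central fact is that any two of the controls we use are joined by a path of at most eight segments along which the function does not change (Lemma A.3). The control can therefore depend on the input. We cut the domain into parallel slabs, use a different control on each, and follow these paths in thin gaps between the slabs. This costs nine first-layer neurons per slab (Lemma A.4).

If the control were drawn afresh for every input, the tracks would hold $r$ independent samples from $\mu$, with the real one in a uniformly random position. A single bit computed from them says little about the real one. The second layer does reveal the position, but a linear probe can use it only to shift its threshold, and Lemma B.2 shows that this helps little. Finally, uniform convergence lets us replace fresh randomness by one fixed control per slab. The full proof is in Appendix C. ∎

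**Corollary 4.2.** *(a) Every network has a copy with $O(N\varepsilon^{-6}\log(1/\varepsilon))$ hidden neurons such that $|\operatorname{Cov}(f,g)|\le\varepsilon$ for all linear probes $f$ of $\tilde h^{2:L-1}$ and all linear probes $g$ of the teacher's activations $h^{1:L}$.*

*(b) Let $q=1$ and $L\ge4$. There is a copy with $\operatorname{poly}(N/\varepsilon)$ hidden neurons for which stitching fails. That is, if any affine image of $\tilde h^{3:L-1}$ is substituted for any hidden layer of the teacher, the resulting classifier predicts $\mathbf 1[F>0]$ at most $2\varepsilon$ better than a constant.*

*Proof.* In (a) the concepts have VC dimension at most $N+1$. In (b) the stitched classifiers lie in a union of $L$ classes of ReLU networks, each with $\operatorname{poly}(N/\varepsilon)$ parameters. Networks with $W$ parameters and $d$ layers have VC dimension $O(Wd\log W)$ (Bartlett et al., 2019), so part (ii) applies. ∎

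For second-moment measures of similarity, the overhead need not depend on $\varepsilon$.

**Theorem 4.3.** *Let $L\ge3$ and $\varepsilon>0$. Every network has a copy with at most $CN$ hidden neurons, and intermediate widths given by (1) with $r=2$, such that*
$$|\operatorname{Cov}(A,B)|\le\varepsilon\sqrt{\operatorname{Var}A\,\operatorname{Var}B}$$
*for all affine functions $A$ of $\tilde h^{2:L-1}(X)$ and $B$ of $h^{1:L}(X)$.*

All canonical correlations are then at most $\varepsilon$. Linear CKA, and the $R^2$ of linear regression in either direction, are at most $\varepsilon^2$. A copy has zero squared loss, and hence zero gradient, on every sample. So small gradients alone cannot extend Tian's lowest-layer theorem to the intermediate layers. The proof, in Appendix D, uses rare large activations. The conclusions of Theorem 4.1 are stronger in that discarding a small fraction of inputs changes them only slightly.

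The restriction to a bounded domain can be removed.

**Proposition 4.4.** *In both theorems, the copy can be made to equal $F$ on all of $\mathbb R^{n_0}$ by adding $2n_1$ neurons to the first layer and $2n_1(n_\ell+1)$ neurons to each hidden layer $\ell\ge2$. On $K$, the old neurons keep their values and the new neurons beyond the first layer vanish.*

With these extra neurons, Theorem 4.1 holds for every atomless distribution on $\mathbb R^{n_0}$, including the Gaussian, with $4\varepsilon$ in place of $\varepsilon$. It suffices to condition on a ball of probability at least $1-\varepsilon$.

## 5. Mechanisms by Which Features Are Hidden

Four mechanisms make the construction exact. The first two are versions, confined to a slab, of mechanisms described by Grigsby et al. (2023). The last two let the usual scaling and permutation symmetries vary with the input.

Each track begins with the difference $\sigma(z+\alpha)-\sigma(z+\beta)$, where $z$ is the teacher's second-layer pre-activation and $\alpha,\beta$ belong to the control.

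1. *Neurons that stay off.* If $\alpha=0$ and $\beta$ is very negative, the second term vanishes. The track then receives the teacher's true activation $\sigma(z)$.

2. *An image inside a proper affine subspace.* If $\alpha$ and $\beta$ are both large, the bent hyperplanes of both terms leave the domain. The two terms then differ by the constant $\alpha-\beta$. The track receives a decoy of our choice, and the size of the biases masks $z$ in each term.

3. *Scaling that depends on the input.* We give each track an extra neuron that multiplies its biases, which makes the track positively homogeneous. When a decoy fades linearly to zero, so does its contribution to the output. A linear correction therefore cancels it throughout the transition, however complicated the teacher is.

4. *Permutation that depends on the input.* One spare track enters the output with a minus sign. It is switched on together with the new live track, then switched off together with the old one. At each moment the two partly switched tracks agree and cancel.

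## 6. Limits on Hiding

The comparison with the output in Theorem 4.1(iii) is unavoidable, since $F$ is an affine function of $\tilde h^L$. Three other features of the theorem are already forced by the simplest teacher.

**Proposition 6.1.** *Let $F(x)=x$ on $K=[0,1]$, let $\mu$ be uniform, and let $\mathcal C$ consist of the thresholds $\mathbf 1[x>t]$.*

*(a) In every copy, a linear probe of $\tilde h^1$ equals $\mathbf 1[x>1/2]$.*

*(b) If $L\ge3$, the first two widths of any copy satisfying (i) obey $(\tilde n_1+1)(\tilde n_2+1)\ge1/(8\varepsilon)$.*

*(c) Fix $L\ge4$, $\varepsilon<1/4$ and the intermediate widths. For all large $V$ there is a class $\mathcal F$ of VC dimension at most $V$ such that any copy satisfying (ii) has $\Omega(V/\log V)$ neurons in its last hidden layer.*

*Proof.* Since $F$ is injective, no hidden layer of a copy is constant on an interval.

(a) Let the first-layer neurons be $\sigma(w_ix+b_i)$. Each term of $\sum_i w_i\sigma(w_ix+b_i)$ is nondecreasing. If the sum were constant on an interval, every neuron would be too. The sum is therefore strictly increasing, and we threshold it at its value at $1/2$.

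(b) The map $\tilde h^2$ has at most $s=(\tilde n_1+1)(\tilde n_2+1)$ affine pieces. Take a piece of length at least $1/s$, with halves $I_0$ and $I_1$. Some linear probe $f$ equals $0$ on $I_0$ and $1$ on $I_1$, so
$$\operatorname{Cov}(f,\mathbf 1_{I_1})-\operatorname{Cov}(f,\mathbf 1_{I_0})\ge 1/(2s).$$
Each indicator is a difference of two thresholds, so the left side is at most $4\varepsilon$.

(c) Let $\mathcal F$ consist of the thresholded one-hidden-layer networks with $s$ neurons that read layer $L-1$. Its VC dimension is $O(s\log s)$, so we may take $s=\Omega(V/\log V)$. If the copy's last hidden layer has at most $s$ neurons, some member of $\mathcal F$ computes $g=\mathbf 1[x>1/2]$. But $\operatorname{Cov}(g,g)=1/4>\varepsilon$. ∎

## 7. Conclusions and Further Questions

We asked whether the function computed by a deep ReLU network determines what can be read from its intermediate layers, among networks of the same depth and proportional size. It does not, for any teacher. Agreement between the intermediate representations of overparameterized trained networks must therefore have a further cause, such as limited weight norms or the bias of the optimizer. Likewise, a failed probe is not evidence that a feature is unused: on nearly every input, our copies compute every teacher feature and derive their output from it.

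Our copies have large, carefully tied weights, and we do not claim that training finds them. It would be useful to know which norm constraints rule them out. The best exponent of $1/\varepsilon$ remains open. We also do not cover nonlinear probes of the second layer, or probes that read the first layer jointly with a later one. In our construction, such probes can remove the decoys.

## Appendix A. Controlled Networks

Put $R=1+\max_K\|h^1\|_\infty$. Choose $M\ge1$ that bounds both $\|F\|_\infty$ on $K$ and $\|W^2h+b^2\|_\infty$ for $h\in[0,R]^{n_1}$. Write
$$z(x)=(z^2(x),1),\qquad y(x)=\sigma(z(x)).$$
For $y\in\mathbb R^{n_2+1}$, define
$$H^2(y)=y,\qquad H^\ell(y)=\sigma\!\left(\begin{pmatrix}W^\ell&b^\ell\\0&1\end{pmatrix}H^{\ell-1}(y)\right),\qquad G(y)=\begin{pmatrix}W^{L+1}&b^{L+1}\end{pmatrix}H^L(y).$$
These maps are positively homogeneous, and $G(y(x))=F(x)$. Inequalities between vectors are coordinatewise, and $\mathbf 1$ is the all-ones vector.

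Fix $r\ge2$ and a *table* $\rho_1,\dots,\rho_Q\in\mathbb R^q$. The matrix $(\sigma(k-i))_{1\le k\le Q,\,0\le i<Q}$ is triangular with unit diagonal. Hence there are $a_i\in\mathbb R^q$ such that the positively homogeneous map
$$\operatorname{Tab}(\kappa)=\sum_{i=0}^{Q-1}a_i\,\sigma(\kappa_2-i\kappa_1),\qquad\kappa\in\mathbb R^2,$$
satisfies $\operatorname{Tab}(1,k)=\rho_k$ for $1\le k\le Q$.

**Definition A.1.** A *control* is a tuple $c=((\alpha_j,\beta_j)_{j=0}^r,\kappa,p)$ with $\alpha_j,\beta_j\in\mathbb R^{n_2+1}$, $\kappa\in\mathbb R^2_{\ge0}$ and $p\in\mathbb R^q_{\ge0}$. Given $c$ and $z\in[-M,M]^{n_2+1}$, the *controlled network* has the following neurons.

- For $0\le j\le r$, *track $j$* consists of $A_j=\sigma(z+\alpha_j)$ and $B_j=\sigma(z+\beta_j)$ in layer 2, and of $H^\ell(Y_j)$ in layers $3\le\ell\le L$. Here $Y_j=A_j-B_j$.
- Each of the layers $2,\dots,L$ has $q+2$ *carrier* neurons holding $(\kappa,p)$.
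- Layer $L$ also has the $Q$ neurons $\sigma(\kappa_2-i\kappa_1)$.

We write $\Psi(z,c)$ for the vector of all these activations. The output is
$$\Phi(z,c)=\sum_{j=1}^rG(Y_j)-G(Y_0)+\operatorname{Tab}(\kappa)-p.\tag{3}$$
The control is *valid* if $\Phi(z,c)=G(\sigma(z))$ for all $z\in[-M,M]^{n_2+1}$.

The pre-activations in layer 2 are affine in $(z,c)$. Later pre-activations, and the output, are affine in the preceding layer. The carriers pass through $\sigma$ unchanged because they are nonnegative. The widths are those in (1), with $Q$ more neurons in layer $L$. The table affects only the output weights, so the map $\Psi$ does not depend on its entries.

A track has three useful modes:

- *Idle:* $\alpha_j=\beta_j$, so $Y_j=0$. If both equal $-M\mathbf 1$, the track is *off* and all its neurons vanish.
- *Live:* $\alpha_j=0$ and $\beta_j=-M\mathbf 1$, so $B_j=0$ and $Y_j=\sigma(z)$.
- *Decoy $v_j\ge0$ with offset $\xi_j\ge M\mathbf 1$:* $\alpha_j=\xi_j+v_j$ and $\beta_j=\xi_j$, so $B_j=z+\xi_j$ and $Y_j=v_j$.

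**Definition A.2.** A *decoy control* is a control in which track 0 is off, one track $J\in\{1,\dots,r\}$ is live, each remaining track $j$ holds a decoy $v_j$, and
$$p=\operatorname{Tab}(\kappa)+\sum_{j\ne0,J}G(v_j).$$

By (3), every decoy control is valid.

**Lemma A.3.** *Any two decoy controls are joined by a polygonal path of at most eight segments consisting of valid controls.*

*Proof.* Let $c_*$ be the control with track 1 live, all other tracks off, and $\kappa=0$, $p=0$. We join an arbitrary decoy control to $c_*$ in at most four segments.

1. Replace $(v_j,\kappa,p)$ by $(sv_j,s\kappa,sp)$, with $s$ going from 1 to 0. By homogeneity, the output is $G(\sigma(z))+s\big(\sum_{j\ne0,J}G(v_j)+\operatorname{Tab}(\kappa)-p\big)=G(\sigma(z))$.
2. The former decoy tracks are now idle. Move each pair $\alpha_j=\beta_j$ from $\xi_j$ to $-M\mathbf 1$. These tracks stay idle. If $J=1$, we have reached $c_*$.
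3. Otherwise, move $\alpha_0=\alpha_1$ from $-M\mathbf 1$ to $0$. Then $Y_0=Y_1$ throughout, so their terms in (3) cancel, while track $J$ stays live.
4. Move $\alpha_0=\alpha_J$ from $0$ to $-M\mathbf 1$. Now $Y_0=Y_J$ throughout, while track 1 stays live. The endpoint is $c_*$. ∎

**Lemma A.4.** *Let $u:\mathbb R^{n_0}\to\mathbb R$ be linear. Let $I_1<\dots<I_P$ be disjoint closed intervals, possibly unbounded, and let $c_1,\dots,c_P$ be decoy controls. There is a copy of $\theta$ with at most $n_1+9P$ first-layer neurons, whose later layers are those of the controlled network, such that*
$$\tilde h^{2:L}(x)=\Psi(z(x),c_i)\qquad\text{whenever }x\in K\text{ and }u(x)\in I_i.$$

*Proof.* Define $\gamma$ on $\mathbb R$ to equal $c_i$ on $I_i$, to follow the path of Lemma A.3 across each gap, and to be constant beyond the outer intervals. Then $\gamma$ is continuous and piecewise linear with at most $9P$ breakpoints, and all its values are valid controls. It can be written as
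$$\gamma(t)=c_1+\sum_\tau d_\tau\,\sigma(t-\tau),$$
where $\tau$ runs over the breakpoints and $d_\tau$ is the change of slope at $\tau$.

Let the first layer consist of $h^1(x)$ and the neurons $\sigma(u(x)-\tau)$. Both $z(x)$ and $\gamma(u(x))$ are affine functions of this layer, so they can be fed to the controlled network. For $x\in K$, the output is $\Phi(z(x),\gamma(u(x)))=G(y(x))=F(x)$. ∎

From now on, fix a linear $u$ such that $u(X)$ has no atoms. Such a $u$ exists: $X\ne X'$ almost surely, so by Fubini's theorem $\Pr[u(X)=u(X')]=0$ for almost every $u$.

## Appendix B. Two Probabilistic Lemmas

We use two standard facts about VC classes (Vershynin, 2018, §8.3).

- If $\mathcal T$ has VC dimension at most $v\ge1$, then for any fixed points $z_1,\dots,z_n$ and independent uniform signs $s_i$, we have $\mathbb E\sup_{t\in\mathcal T}|\sum_is_it(z_i)|\le C\sqrt{vn}$.
- By the Sauer–Shelah lemma, the union of two classes, and their class of pairwise products, have VC dimension at most $C(v_1+v_2+1)$, where $v_1,v_2$ are the dimensions of the two classes.

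**Lemma B.1.** *Let $U_1,\dots,U_n,\omega_1,\dots,\omega_n$ be independent, let $Z_i=\phi_i(U_i,\omega_i)$, and let $\mathcal T$ have VC dimension at most $v\ge1$. There are fixed values $\bar\omega_i$ such that*
$$\sup_{t\in\mathcal T}\left|\frac1n\sum_i\mathbb E\,t(\phi_i(U_i,\bar\omega_i))-\frac1n\sum_i\mathbb E\,t(Z_i)\right|\le C\sqrt{v/n}.$$

*Proof.* Let $D=\sup_t|\frac1n\sum_i(t(Z_i)-\mathbb E\,t(Z_i))|$. Symmetrization needs only independence of the $Z_i$. With the first fact above, it gives $\mathbb ED\le C\sqrt{v/n}$. By Jensen's inequality, the supremum in the statement is at most $\mathbb E[D\mid\omega=\bar\omega]$. For some $\bar\omega$ this is at most $\mathbb ED$. ∎

**Lemma B.2.** *Let $X_1,\dots,X_r$ be independent, let $S$ be a real function of them, and let $S'$ be an independent copy of $S$. For every binary function $g$ and all real functions $t_1,\dots,t_r$,*
$$\frac1r\sum_{j=1}^r\Big|\mathbb E\,g(X_j)\mathbf 1[S>t_j(X_j)]-\mathbb E\,g(X_j)\mathbf 1[S'>t_j(X_j)]\Big|\le\frac1r+\sqrt{\frac{\ln r}{2r}}.$$

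*Proof.* Let $\mathsf F$ be the distribution function of $S$. Breaking ties with independent randomness, we obtain a variable $U$, uniform on $(0,1)$, such that $S$ is almost surely the $U$-quantile of $\mathsf F$. Then, almost surely and for all $t$, we have $S>t$ exactly when $U>\mathsf F(t)$.

Put $D=\lceil rU\rceil$. Since the $X_j$ are independent, mutual information satisfies
$$\sum_jI(X_j;D)\le I(X_1,\dots,X_r;D)\le\ln r.$$
Let $\delta_j$ be the total variation distance between the law of $(X_j,D)$ and the product of its marginals. Pinsker's inequality and concavity of the square root give $\frac1r\sum_j\delta_j\le\sqrt{\ln r/(2r)}$.

With $\tau=\mathsf F(t_j(X_j))$, we have
$$\mathbf 1[(D-1)/r\ge\tau]\ \le\ \mathbf 1[U>\tau]\ \le\ \mathbf 1[D/r>\tau].$$
Multiply through by $g(X_j)$. The outer terms are functions of $(X_j,D)$, so their expectations change by at most $\delta_j$ when $U$ is replaced by an independent copy. After that replacement they differ with probability at most $1/r$, because for each $\tau$ they differ for at most one value of $D$. The $j$th summand is therefore at most $\delta_j+1/r$. ∎

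## Appendix C. Proof of the Main Theorem

Put $\eta=\varepsilon/10$, and take $r$ from (2). Let $\mathcal C'$ consist of the concepts in $\mathcal C$, their complements, and the constant 1. A *test* is a function $(x,\psi)\mapsto g(x)f(\psi)$, where $g\in\mathcal C'$ and $f$ is a probe as in (i), (ii) or (iii). We call that part the *type* of the test.

Tests of types (i) and (ii) form a class of VC dimension $O(rN+V)$. All tests together form a class of VC dimension $O(rN+V+Q)$. With $C$ sufficiently large, set
$$Q=\lceil C(rN+V)/\eta^2\rceil,\qquad P=\lceil CQ/\eta^2\rceil,\qquad T=rM(n_2+1+q)/\eta.$$

**Step 1: two random experiments.** Draw the following independently:

- $X,x_1,\dots,x_r$ from $\mu$;
- $J$ uniformly from $\{1,\dots,r\}$, and $k$ uniformly from $\{1,\dots,Q\}$;
- $\xi_1,\dots,\xi_r$ uniformly from $[M,M+T]^{n_2+1}$;
- $\rho$ uniformly from $[rM,rM+T]^q$.

In this appendix, $j$ ranges over $\{1,\dots,r\}$. Form the control $c$ with track 0 off, track $J$ live, decoy $y(x_j)$ and offset $\xi_j$ on each track $j\ne J$, and $\kappa=(1,k)$. The two experiments differ only in $p$:
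$$p=\rho+\sum_{j\ne J}F(x_j)\quad\text{(fresh experiment)},\qquad p=\rho_k+\sum_{j\ne J}F(x_j)\quad\text{(table experiment)}.$$
The table entries will lie in $[rM,rM+T]^q$, so $p\ge0$ in both cases. Each experiment returns $(X,\Psi(z(X),c))$. In the table experiment, $c$ is a decoy control independent of $X$.

**Step 2: fixing the table.** Apply Lemma B.1 with $n=Q$. Let $\omega_i$ be a copy of $\rho$, let $U_i$ be a copy of $(X,J,(x_j),(\xi_j))$, and let $\phi_i$ be the outcome of the fresh experiment with $k=i$. Use the resulting values $\bar\omega_i$ as the table. Every test of type (i) or (ii) then has expectations within $\eta$ of each other in the two experiments.

**Step 3: fixing the controls.** Cut $\mathbb R$ into $P$ consecutive intervals, each containing $u(X)$ with probability $1/P$. Apply Lemma B.1 with $n=P$. Now $U_i$ is distributed as $X$ conditioned on the $i$th interval, $\omega_i$ is a copy of the table experiment's control, and $\phi_i(x,c)=(x,\Psi(z(x),c))$. We obtain decoy controls $c_1,\dots,c_P$ such that using $c_i$ on the $i$th interval reproduces the table experiment to within $\eta$ on every test.

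Remove small open neighborhoods of the cut points, of total probability at most $\eta$, and apply Lemma A.4 to the remaining intervals. This defines the copy. It has the stated intermediate widths, and its number of hidden neurons is
$$O(P+Q+rN)=O\big((rN+V)/\varepsilon^4\big).$$
On every test, $(X,\tilde h^{2:L}(X))$ is within $2\eta$ of the table experiment.

**Step 4: removing the masked terms.** For types (i) and (ii) we now work in the fresh experiment, and for type (iii) in the table experiment. In both, replace $B_j=z(X)+\xi_j$ by $\xi_j$ for each $j\ne J$, keeping $A_j=B_j+Y_j$. In the fresh experiment, also replace $p$ by $\rho$.

Translating a uniform variable on an interval of length $T$ by $s$ changes its law by at most $|s|/T$ in total variation. Condition on $X,J,k$ and the $x_j$, and apply this to each coordinate. The replacements change the law of the outcome by at most $rM(n_2+1+q)/T=\eta$.

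Put $X_J=X$, and $X_j=x_j$ for $j\ne J$. Then $X_1,\dots,X_r$ are independent samples from $\mu$, and they are independent of $(J,\xi,k,\rho)$. Moreover $Y_j=y(X_j)$ for every $j$.

**Step 5: simulating the probe.** For each probe $f$ we find a binary random variable $f^*$ such that, in the modified experiment,
$$|\mathbb E\,g(X)f-\mathbb E\,g(X)f^*|\le\eta\qquad\text{for all }g\in\mathcal C'.\tag{4}$$

For type (ii), $f$ is a function of $(X_1,\dots,X_r,k,\rho)$. Averaging over $J$ and applying Cauchy–Schwarz gives
$$|\operatorname{Cov}(f,g(X))|=\left|\mathbb E\Big[f\cdot\frac1r\sum_j\big(g(X_j)-\mathbb Eg\big)\Big]\right|\le\frac1{2\sqrt r}\le\eta.$$
So (4) holds with $f^*$ an independent copy of $f$.

For types (i) and (iii), write $f=\mathbf 1[\lambda>0]$. We claim that
$$\lambda=S(X_1,\dots,X_r)+\zeta(J,\xi,k,\rho)+\langle w,F(X)\rangle$$
for a fixed vector $w$, with $w=0$ in type (i). The terms involving $Y_j$ and $H^\ell(Y_j)$ go into $S$. Those involving $B_j$, $\kappa$ and the lookup neurons go into $\zeta$. In type (i), $p=\rho$ also goes into $\zeta$. In type (iii), $p=\rho_k+\sum_jF(X_j)-F(X)$ contributes to all three terms. This proves the claim.

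Let $S'$ be an independent copy of $S$, and define
$$f^*=\mathbf 1[S'+\zeta+\langle w,F(X)\rangle>0].$$
Condition on $(\xi,k,\rho)$ and apply Lemma B.2 with $t_j(x)=-\zeta(j,\xi,k,\rho)-\langle w,F(x)\rangle$. By (2), this gives (4). The variable $S'+\zeta$ is independent of $X$.

**Step 6: conclusion.** The errors in Steps 2–5 add up to at most $5\eta$. So for the probe applied to the actual copy,
$$|\mathbb E\,g(X)f-\mathbb E\,g(X)f^*|\le\varepsilon/2\qquad\text{for all }g\in\mathcal C'.\tag{5}$$

In types (i) and (ii), $f^*$ is independent of $X$. Applying (5) to $g$ and to the constant 1 gives $|\operatorname{Cov}(f,g)|\le\varepsilon$.

In type (iii), use the identity $\operatorname{acc}(f,g)=\mathbb E\,gf+\mathbb E(1-g)-\mathbb E(1-g)f$. Applying (5) to $g$ and to $1-g$ gives $\operatorname{acc}(f,g)\le\Pr[f^*=g(X)]+\varepsilon$. Since $S'+\zeta$ is independent of $X$, we can fix its value without decreasing this probability. Doing so turns $f^*$ into a linear probe of $F$. ∎

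## Appendix D. Proof of Theorem 4.3

We may assume $\varepsilon\le1$. Take $r=2$ and $Q=q+2$. Use the table $\rho_1=\rho_2=M\mathbf 1$ and $\rho_{2+i}=M\mathbf 1+e_i$, where $e_1,\dots,e_q$ is the standard basis. The vectors $(1,k,\rho_k)$ span $\mathbb R^{q+2}$.

Consider tuples $\omega=(J,s,x',\xi,k)$ with $J\in\{1,2\}$, $s\in\{0,1\}$, $x'\in K$, $\xi\ge0$ and $1\le k\le Q$. Put $j=3-J$. For $\Lambda\ge0$, let $c_\Lambda(\omega)$ be the decoy control with track $J$ live, decoy $\Lambda s\,y(x')$ and offset $M\mathbf 1+\Lambda\xi$ on track $j$, and $\kappa=\Lambda(1,k)$. Here $p=\Lambda(\rho_k+sF(x'))\ge0$.

We describe the activations in layers $2,\dots,L-1$ using three kinds of vectors, each zero in all unlisted coordinates:

- $t_j(x)$ has $A_j=y(x)$, and has $H^\ell(y(x))$ in the later layers of track $j$;
- $d_j(\xi)$ has $A_j=B_j=\xi$;
- $\pi(\kappa,p)$ has $(\kappa,p)$ in the carriers.

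By homogeneity, the activations at $x\in K$ under $c_\Lambda(\omega)$ equal $b_J(x)+\Lambda v(\omega)$, where
$$b_J(x)=t_J(x)+d_j(z(x)+M\mathbf 1),\qquad v(\omega)=s\,t_j(x')+d_j(\xi)+\pi\big((1,k),\rho_k+sF(x')\big).$$

Let $\mathcal S$ be the span of all the $v(\omega)$. Taking $s=0$ and $\xi=0$ shows that $\mathcal S$ contains every $\pi(\kappa,p)$. Letting $\xi$ vary shows that it contains every $d_j(\xi)$. Taking $s=1$ then shows that it contains every $t_j(x')$. Hence $b_J(x)\in\mathcal S$ for all $J$ and $x\in K$.

Choose a basis $v(\omega_1),\dots,v(\omega_n)$ of $\mathcal S$, so that $n=O(N)$. For a linear functional $\lambda$, put $|\lambda|=\max_i|\lambda(v(\omega_i))|$. The vectors $b_J(x)$ form a bounded subset of $\mathcal S$. So there is $\Gamma$, independent of $\Lambda$ and $\lambda$, with $|\lambda(b_J(x))|\le\Gamma|\lambda|$.

Let $\delta=\varepsilon/4$. The centered affine functions $B$ of $h^{1:L}(X)$ form a finite-dimensional space. We can therefore choose $t$ such that the event $E=\{u(X)>t\}$ has probability in $(0,1/2]$ and $\|B\mathbf 1_E\|_2\le\delta\|B\|_2$ for all such $B$. Choose disjoint closed intervals $I_1<\dots<I_n$ in $(t,\infty)$, each containing $u(X)$ with probability at least some $p_0>0$. Apply Lemma A.4 with $c_0(\omega_1)$ on $(-\infty,t]$ and $c_\Lambda(\omega_i)$ on $I_i$. The resulting copy has $O(N)$ hidden neurons.

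Let $A=\lambda(\tilde h^{2:L-1}(X))$. Additive constants do not affect the claim, so it suffices to treat linear $\lambda$. Off $E$ we have $|A|\le\Gamma|\lambda|$. On one of the intervals $I_i$ we have $|A|\ge(\Lambda-\Gamma)|\lambda|$. For $\Lambda>2\Gamma$ and an independent copy $A'$, it follows that
$$\operatorname{Var}A=\tfrac12\mathbb E(A-A')^2\ge\tfrac12p_0(\Lambda-2\Gamma)^2|\lambda|^2.$$
Writing $\operatorname{sd}$ for standard deviation, we can thus fix $\Lambda$ so large that $\Gamma|\lambda|\le\delta\operatorname{sd}(A)$ for every $\lambda$.

Since $\Pr[E]\le1/2$, Cauchy–Schwarz gives $\operatorname{Var}(A\mathbf 1_E)\ge\frac12\|A\mathbf 1_E\|_2^2$. Therefore
$$\|A\mathbf 1_E\|_2\le\sqrt2\,\big(\operatorname{sd}(A)+\Gamma|\lambda|\big)\le\sqrt2(1+\delta)\operatorname{sd}(A).$$
For centered $B$ with $\|B\|_2=1$, we conclude that
$$|\operatorname{Cov}(A,B)|=|\mathbb E\,AB|\le\Gamma|\lambda|+\delta\|A\mathbf 1_E\|_2\le4\delta\operatorname{sd}(A)=\varepsilon\operatorname{sd}(A).\qquad∎$$

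## Appendix E. Proof of Proposition 4.4

Add the first-layer neurons $\sigma(z_i^1-R)$ and $\sigma(R-z_i^1)$ for $1\le i\le n_1$. The clipped activations $\min\{h_i^1,R\}=h_i^1-\sigma(z_i^1-R)$ are then linear in the first layer.

For $0\le i\le n_1$, let $z^{(i)}(x)$ be $z(x)$ computed with the activations of index greater than $i$ clipped. Then $z^{(n_1)}=z$, and $z^{(0)}\in[-M,M]^{n_2+1}$ everywhere. On $K$, all the $z^{(i)}$ equal $z$.

Feed $z^{(0)}$ to the controlled network in place of $z$. By validity, its output is $G(\sigma(z^{(0)}))$ on all of $\mathbb R^{n_0}$. Put $\tau_i=M\sigma(R-z_i^1)$, and use $2n_1$ further replicas of the teacher's upper layers to add
$$\sum_{i=1}^{n_1}\Big[G\big(\sigma(z^{(i)}-\tau_i\mathbf 1)\big)-G\big(\sigma(z^{(i-1)}-\tau_i\mathbf 1)\big)\Big]$$
to the output.

If $z_i^1\ge R$, then $\tau_i=0$. If $z_i^1<R$, then $z^{(i)}=z^{(i-1)}$. In either case the $i$th bracket equals $G(\sigma(z^{(i)}))-G(\sigma(z^{(i-1)}))$. The sum telescopes, and the total output is $G(\sigma(z))=F$ everywhere.

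On $K$ we have $z_i^1\le R-1$, so $\tau_i\ge M$. The new second-layer neurons therefore vanish on $K$, and by homogeneity so do all the new neurons above them. ∎
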